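# Testing a fixed normalization constraint in the integral simplex using decomposition: PSPACE-completeness and a subexponential bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral simplex using decomposition (ISUD) improves a solution of a set partitioning problem along the direction of best normalized cost, provided that this direction is integral. Rosat, Elhallaoui, Soumis and Chakour showed that some fixed normalization weights keep every direction integral until an optimum is reached. We prove that it is PSPACE-complete to decide whether given fixed weights, written in binary, lead in this way to a given target cost. The hardness persists when the target is the optimal value, there is no integrality gap, and no ties occur. We also prove that, with $n$ columns and fixed weights, this process makes at most $n^{(3+o(1))\sqrt n}$ augmentations, however large the costs and weights are. Some instances require $2^{\Omega(\sqrt n)}$ augmentations. The test therefore takes time $n^{O(\sqrt n)}$ times a polynomial, and under the exponential time hypothesis the exponent is optimal up to a logarithmic factor. Our lower bounds use exponentially large costs and weights.

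**Key Words:** 0–1 programming, set partitioning, primal algorithms, normalization, PSPACE-completeness.

## 1 Introduction

We study the set partitioning problem

$$z^\star=\min\{c^Tx \mid Ax=e,\ x\in\{0,1\}^n\},\tag{SPP}$$

where $A\in\{0,1\}^{m\times n}$ has no zero column, $c\in\mathbb N^n$, and $e$ is the all-ones vector. Its linear relaxation has domain $Q=\{y\ge0\mid Ay=e\}$. At an integer solution $x$, write $\mathcal P=\{j\mid x_j=1\}$ and $\mathcal Z=\{j\mid x_j=0\}$. ISUD looks for a direction by solving the *maximum normalized augmentation* problem

$$\min\Big\{c^Td\ \Big|\ Ad=0,\ d_{\mathcal P}\le0,\ d_{\mathcal Z}\ge0,\ \sum_{j\in\mathcal Z}w^+_jd_j-\sum_{j\in\mathcal P}w^-_jd_j=1\Big\},\tag{MNA}$$

where $w^+>0$ and $w^-\ge0$. A direction is *augmenting* if $c^Td<0$. It is *integral* if the longest feasible step along it ends at an integer point, and *fractional* otherwise. The normalization is *fixed* if the same pair $(w^+,w^-)$ is used at every solution.

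### 1.1 Normalized augmentation methods and their complexity

ISUD is due to Zaghrouti et al. [2], who took $(w^+,w^-)=(e,0)$. Rosat et al. [1] introduced general weights. They showed that every augmenting integral edge direction is optimal in MNA for some weights (their Lemma 9). They also showed that, for a suitable constant weight vector, solving MNA repeatedly leads through integer solutions to an optimum (their Theorem 10). Under their convention that leaving variables have weight zero, this vector is a fixed normalization with $w^-=0$. Their theorem is an existence statement, and it raises the question of how such weights can be recognized. Later work updates the weights dynamically [3].

For $w^+=w^-=e$, choosing the best normalized improvement in a set of 0–1 points is known as maximum-ratio augmentation. Its convergence was analyzed by Schulz and Weismantel [4] and Le Bodic et al. [5], and De Loera et al. [6] related it to steepest edges of 0–1 polytopes. Deza and Pokutta [7] place its worst-case number of steps between $n^{3/2}/128$ and $\frac32n^2\ln n$. These upper bounds rest on geometric convergence. With general weights, that argument loses a factor equal to the ratio of the largest weight to the smallest. We know of no earlier $2^{o(n)}$ bound valid for all costs and weights. Outside the 0–1 setting there is none: Black [8] constructs, for every norm, a deformed cube whose steepest-edge path visits all vertices.

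The difficulty of predicting a simplex path was studied by Adler et al. [9], Disser and Skutella [10], and Fearnley and Savani [11], who proved PSPACE-completeness for Dantzig's rule. Their constructions do not cover MNA, which optimizes over the whole cone of feasible directions at a 0–1 point. Moreover, the slopes produced by MNA are monotone, like those of the shadow vertex rule, and the path problem of that rule is polynomial [9].

### 1.2 Contributions

In Section 2, we prove that repeated solution of MNA with fixed weights makes at most $n^{(3+o(1))\sqrt n}$ integral augmentations. The bound holds for weighted maximum-ratio augmentation over any set of 0–1 points. In Section 3, we build set partitioning instances on which MNA carries out a prescribed computation using only integral directions. The outcome of the computation decides whether the last direction is integral.

Section 4 draws the consequences. The number of augmentations can be $2^{\Omega(\sqrt n)}$. Testing fixed weights written in binary is PSPACE-complete, and the running time given by Section 2 is nearly optimal under the exponential time hypothesis. Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, Theorem 10 of [1] cannot be strengthened to a characterization of the successful weights by certificates that are checkable in polynomial time. Section 5 states the limits of these results.

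## 2 Fixed normalization constraints: Generic framework

### 2.1 Runs and steep sequences

For $x\in\{0,1\}^n$ and $y\in[0,1]^n$, let

$$\delta(x,y)=\sum_{j:\,x_j=0}w_j^+y_j+\sum_{j:\,x_j=1}w_j^-(1-y_j).$$

If $x,y\in Q$ are distinct, then $y_{\mathcal Z}\neq0$, so $\delta(x,y)>0$. The nonzero feasible directions at $x$ are the positive multiples of the vectors $y-x$ with $y\in Q\setminus\{x\}$. Thus MNA amounts to maximizing the *slope* $c^T(x-y)/\delta(x,y)$ over $Q\setminus\{x\}$.

**Definition 1** Fix a deterministic polynomial-time method that returns an optimal extreme point of MNA. The *run* from $x^0$ is the sequence of integer solutions obtained by solving MNA and taking the longest feasible step, for as long as the direction returned is augmenting and integral. The problem TEST is as follows: given $A$, $c$, a solution $x^0$, a fixed normalization and a target $z$, all numbers being integers in binary, does the run reach a solution of cost at most $z$?

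For $z=z^\star$, TEST asks whether the weights have the property in Theorem 10 of [1].

For a sequence $x^0,\dots,x^N\in\{0,1\}^n$, step $k$ goes from $x^{k-1}$ to $x^k$. Its length is $\delta_k=\delta(x^{k-1},x^k)$ and its slope is $\lambda_k=c^T(x^{k-1}-x^k)/\delta_k$. In the rest of this section, $c$ may be any real vector.

**Definition 2** The sequence is *steep* if all $\delta_k$ and $\lambda_k$ are positive and

$$\sum_{k=a}^b\lambda_k\delta_k=c^T(x^{a-1}-x^b)\le\lambda_a\,\delta(x^{a-1},x^b)\qquad(1\le a\le b\le N).\tag{1}$$

Every run is steep. So is every improving sequence that maximizes the slope over a given set of 0–1 points. This includes the sequence obtained when exhaustive branching finds the best integral direction at each step.

There are $2n$ *events*: "$j$ enters", of weight $w_j^+$, and "$j$ leaves", of weight $w_j^-$. Let $\chi_k\in\{0,1\}^{2n}$ indicate the events of step $k$. With $\omega=(w^+,w^-)$ and $\gamma=(-c,c)$, we have

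$$\delta_k=\omega^T\chi_k,\qquad \lambda_k\delta_k=\gamma^T\chi_k.$$

The *type* of a step is its heaviest event, with ties broken arbitrarily. Its *height* is the weight of that event. A step has at most $n$ events, so a step of height $W$ has length between $W$ and $nW$.

### 2.2 Slopes and phases

Fix a steep sequence. A *phase* is a maximal set of steps with the same value of $\lfloor\log_2\lambda_k\rfloor$. The count below is a form of a lemma of Goemans (see [12]).

**Lemma 1** *The slopes are nonincreasing, so each phase is an interval of steps. There are $O(n^2\log^2n)$ phases.*

**Proof.** The function $\delta$ satisfies the triangle inequality on $\{0,1\}^n$. Hence (1) with $b=a+1$ gives $\lambda_{a+1}\le\lambda_a$.

Let $v\in\{\gamma,\omega\}$, and suppose that $\lfloor\log_2v^T\chi_k\rfloor$ takes $r$ values. Keeping every second value, we find $q=\lceil r/2\rceil$ vectors $\chi_k$ whose products with $v$ more than double from one to the next. Their $2^q$ subset sums have distinct products with $v$, so they are distinct points of $\{0,\dots,q\}^{2n}$. Thus $2^q\le(q+1)^{2n}$ and $r=O(n\log n)$. Finally, the two numbers $\lfloor\log_2\gamma^T\chi_k\rfloor$ and $\lfloor\log_2\omega^T\chi_k\rfloor$ leave at most two choices for $\lfloor\log_2\lambda_k\rfloor$. □

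In the next two lemmas, all steps belong to one phase, and $c$ is rescaled so that their slopes lie in $[1,2)$.

**Lemma 2** *Suppose that steps $a<b$ share an event of weight $U$, and let $W$ be the largest height among steps $a,\dots,b$. Then $\lambda_a-\lambda_b\ge U/(2nW)$.*

**Proof.** Let $D=\sum_{k=a}^b\delta_k$. Every event of the net change from $x^{a-1}$ to $x^b$ occurs in one of these steps. The shared event is counted at least twice in $D$ and at most once in the net change. Therefore $\delta(x^{a-1},x^b)\le\min\{nW,D-U\}$. By (1) and Lemma 1,

$$\lambda_bD\le\lambda_a\min\{nW,\ D-U\}.$$

The first term gives $D\le2nW$. The second gives $(\lambda_a-\lambda_b)D\ge\lambda_aU\ge U$. □

**Lemma 3** *Let $\mathcal A$ be a set of at least two steps of a common type, of height $U$. There is a set $\mathcal B$ of steps of a common type, of some height $W$, such that $|\mathcal B|\ge|\mathcal A|/(36n^3)$ and*

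$$|\lambda_k-\lambda_l|\ge 4nU/W\qquad\text{for all distinct }k,l\in\mathcal B.$$

**Proof.** Let $a_0<\dots<a_r$ be the elements of $\mathcal A$. For $i=1,\dots,r$, choose a step $k_i$ of largest height in $(a_{i-1},a_i]$. Its height is also the largest in $[a_{i-1},a_i]$, since the two endpoints have equal heights.

At least $r/(2n)$ of the steps $k_i$ have a common type. Let $W$ be its height, and mark the corresponding indices $i$. By Lemma 2, the slope drops by at least $U/(2nW)$ across $[a_{i-1},a_i]$ for each marked $i$.

Keep the first marked index and every $(8n^2+1)$-th marked index after it. Let $\mathcal B$ consist of the corresponding steps $k_i$. Between any two steps of $\mathcal B$ lie at least $8n^2$ marked intervals with disjoint interiors, so their slopes differ by at least $4nU/W$. Moreover,

$$|\mathcal B|\ge\frac{r}{2n(8n^2+1)}\ge\frac{|\mathcal A|}{36n^3}.\qquad\square$$

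### 2.3 A bound that does not depend on the weights

Applied repeatedly, Lemma 3 produces large sets of steps at increasing heights. We show that a sum of one event vector from each set determines its summands, and then count the possible sums.

**Theorem 4** *For all costs and every fixed normalization, a steep sequence in $\{0,1\}^n$ has at most*

$$O(n^3\log^2n)\,(36n^3)^{\lceil\sqrt n\rceil+1}=n^{(3+o(1))\sqrt n}$$

*steps. In particular, this bounds the number of augmentations in every run.*

**Proof.** Let $\kappa=36n^3$ and $h=\lceil\sqrt n\rceil$. By Lemma 1, it suffices to show that a phase has fewer than $2n\kappa^{h+1}$ steps. Suppose otherwise, and rescale its slopes to $[1,2)$. The phase contains a set $\mathcal A_0$ of at least $\kappa^{h+1}$ steps of a common type, of height $W_0>0$.

Lemma 3 yields sets $\mathcal A_1,\dots,\mathcal A_h$, of heights $W_1,\dots,W_h$, with

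$$|\mathcal A_i|\ge\kappa^{h+1-i},\qquad|\lambda_k-\lambda_l|\ge\frac{4nW_{i-1}}{W_i}\quad(k,l\in\mathcal A_i,\ k\ne l).\tag{2}$$

Each set has at least two elements, and slopes differ by less than 1. Hence $W_i>4nW_{i-1}$.

We claim that the map $(k_1,\dots,k_h)\mapsto\sum_i\chi_{k_i}$ is injective on $\mathcal A_1\times\dots\times\mathcal A_h$. Suppose that distinct tuples $(k_j)$ and $(l_j)$ have the same image, and let $i$ be the last position where they differ. Put $\psi=\gamma-\lambda_{l_i}\omega$, so that $\psi^T\chi_k=(\lambda_k-\lambda_{l_i})\delta_k$. The terms after position $i$ cancel and $\psi^T\chi_{l_i}=0$, so

$$\psi^T\chi_{k_i}=\sum_{j=1}^{i-1}\big(\psi^T\chi_{l_j}-\psi^T\chi_{k_j}\big).$$

By (2) and $\delta_{k_i}\ge W_i$, the left side has absolute value at least $4nW_{i-1}$. The right side has absolute value at most $2n\sum_{j=1}^{i-1}W_j<4nW_{i-1}$. This proves the claim.

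The images lie in $\{0,\dots,h\}^{2n}$, and $(h+1)^2\le6n$. Consequently,

$$(6n^{3/2})^n=\kappa^{n/2}<\kappa^{h(h+1)/2}\le\prod_{i=1}^h|\mathcal A_i|\le(h+1)^{2n}\le(6n)^n,$$

a contradiction. □

## 3 Set partitioning instances that simulate a computation

Fix a finite alphabet $\Sigma$, a letter $\mathsf{acc}\in\Sigma$, and a map $\varphi:\Sigma^3\to\Sigma$. For $S\ge3$, define $\Phi:\Sigma^S\to\Sigma^S$ by

$$\Phi(Y)_q=\varphi(Y_{q-1},Y_q,Y_{q+1}),$$

with indices modulo $S$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Given $K\ge3$ and $Y\in\Sigma^S$, we construct an instance whose run computes $\Phi^{F_K}(Y)$.

The idea of driving a computation by an exponential clock comes from [9, 11], and [11] also alternates between two copies of the computing device. Here, each move must in addition be steeper than every fractional direction.

### 3.1 Registers and tables

We use the local-marginal relaxation of constraint satisfaction problems (see [13]), written in set partitioning form. A *register* $v$ has a finite set of values, and one column $(v,\alpha)$ for each value $\alpha$. A *table* $T$ consists of a set of registers and a list of allowed tuples of their values. It has one column $(T,\tau)$ for each allowed tuple $\tau$. The rows are

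$$\sum_\alpha y_{v,\alpha}=1,\qquad\sum_{\tau:\,\tau_v=\alpha}y_{T,\tau}+\sum_{\beta\ne\alpha}y_{v,\beta}=1.\tag{3}$$

The first row is present for every register $v$. The second is present for every table $T$, register $v$ of $T$, and value $\alpha$ of $v$.

Registers and tables are both called *blocks*. For $y\ge0$, the rows (3) say that each block carries a probability distribution, and that the marginal of a table on one of its registers is the distribution of that register.

### 3.2 The instance

There are three kinds of registers:

- *clock bits* $b_1,\dots,b_K\in\{0,1\}$;
- *cells* $Y^r_q\in\Sigma\cup\{\bot\}$ for $r\in\{0,1\}$ and $1\le q\le S$, which form *tape* 0 and *tape* 1, where $\bot$ is a new *blank* symbol;
- a *switch* $g\in\{0,1,2\}$.

With the constants $b_{K+1}=b_{K+2}=0$, and $\oplus$ denoting addition modulo 2, write

$$u_k=b_k\oplus b_{k+1}\oplus b_{k+2},\qquad p=b_2\oplus b_3.$$

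Thus $u_1=1$ exactly when $p\ne b_1$. There are three kinds of tables.

**(T1)** For $1\le k\le j\le K$, table $(k,j)$ contains the clock bits that appear in $u_k$ or $u_j$. Every tuple is allowed, and its column costs $M^k2^ju_ku_j$, where $M$ is defined in (5).

**(T2)** For $1\le q\le S$, table $q$ contains $b_1,b_2,b_3$ and the cells of both tapes at positions $q-1,q,q+1$. A tuple is allowed when both of the following hold:

- (a) for $r=0,1$, its three cells on tape $r$ are nonblank if $r\in\{b_1,p\}$, and blank otherwise;
- (b) if $p\ne b_1$, then $Y^p_q=\varphi(Y^{b_1}_{q-1},Y^{b_1}_q,Y^{b_1}_{q+1})$.

**(T3)** One table contains $g$ and $Y^0_1$. A tuple is allowed unless $g=1$ and $Y^0_1\ne\mathsf{acc}$.

We add four columns, with variables $s_0,\dots,s_3$, and four rows:

$$y_{g,0}+s_0=1,\qquad y_{g,0}+y_{g,1}+s_a+s_{a'}=1\quad(1\le a<a'\le3).$$

Given (3), these rows are equivalent to

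$$s_0=y_{g,1}+y_{g,2},\qquad s_1=s_2=s_3=y_{g,2}/2.\tag{4}$$

The integer solutions therefore correspond to the assignments of the registers in which all tuples are allowed and $g\ne2$.

Column $(g,0)$ costs 1, and every other column outside (T1) costs 0. The normalization has $w^-=0$. The two columns of register $b_k$ have weight $M^k$, and all other columns have weight 1. With $n$ the number of columns, we set

$$H=2^{K+1},\qquad M=2H(n+2).\tag{5}$$

The instance has $O(K^2+S)$ rows and columns, and it can be written in time polynomial in $K+S$. Its columns are distinct and nonzero. Deleting redundant rows gives full row rank, as assumed in [1], and changes neither $Q$ nor MNA.

Both SPP and its relaxation have optimal value 0. Indeed, all costs are nonnegative, and cost 0 is attained by $b=0$, $g=1$, tape 0 filled with $\mathsf{acc}$, and tape 1 blank.

### 3.3 The intended sequence

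The map $b\mapsto u$ is a bijection. The initial solution $x^0$ has $u=(0,\dots,0,1)$ and $g=0$. Tape $b_1$ holds $Y$, and the other tape is blank.

**Definition 3** Suppose that $u\ne0$, and let $i$ be the smallest index with $u_i=1$. The *tick* of index $i$ flips $b_i$ and updates the tapes as follows.

- If $i\in\{2,3\}$, then $p$ becomes different from $b_1$. The blank tape receives the image under $\Phi$ of tape $b_1$.
- If $i=1$, then $b_1$ becomes equal to $p$. Tape $1-p$ is erased.
- If $i\ge4$, the tapes do not change.

A tick keeps every tuple allowed. A cell changes only from blank to nonblank or from nonblank to blank.

**Lemma 5** *Every tick decreases the even integer $t=\sum_j2^ju_j$. Starting from $x^0$, exactly $F_{K+2}-1$ ticks lead to $b=0$. The resulting solution $\bar x$ has cost 1, and its tape 0 holds $\Phi^{F_K}(Y)$.*

**Proof.** A tick of index $i$ turns $u_i$ off and turns on $u_{i-1}$ and $u_{i-2}$, when these exist. Since $2^i>2^{i-1}+2^{i-2}$, the value of $t$ decreases. The process therefore ends at $u=0$, that is, at $b=0$. There, only column $(g,0)$ contributes to the cost.

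Let $N_k$ count the ticks of index $k$, with $N_{K+1}=0$. Then $N_K=1$. For $k<K$, the bit $u_k$ starts and ends at 0, so $N_k=N_{k+1}+N_{k+2}$. Hence $N_k=F_{K+1-k}$, and these numbers sum to $F_{K+2}-1$.

Each of the $N_2+N_3=F_K$ writing ticks applies $\Phi$ once. It is followed by a tick of index 1, which erases the older tape. At the end $b_1=p=0$, so the result is on tape 0. □

**Example 1** For $K=3$, the sequence is as follows.

| $b_1b_2b_3$ | $u_1u_2u_3$ | $t$ | Tape 0 | Tape 1 | Next tick |
|---|---|---|---|---|---|
| 011 | 001 | 8 | $Y$ | blank | 3 |
| 010 | 110 | 6 | $Y$ | $\Phi(Y)$ | 1 |
| 110 | 010 | 4 | blank | $\Phi(Y)$ | 2 |
| 100 | 100 | 2 | $\Phi^2(Y)$ | $\Phi(Y)$ | 1 |
| 000 | 000 | 0 | $\Phi^2(Y)$ | blank | none |

### 3.4 Optimality of the intended directions

**Proposition 6** *Let $x$ and $x'$ be consecutive solutions in the sequence of Lemma 5. At $x$, MNA has a unique optimal solution. This direction is augmenting, and the longest feasible step along it ends at $x'$.*

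**Proof.** Let $\sigma$ and $\sigma'$ be the assignments of $x$ and $x'$. Let $i$ be the index of the tick, and let $t$ be evaluated at $\sigma$, so that $2\le t\le H$. Define

$$\lambda=\frac{c^T(x-x')}{\delta(x,x')},\qquad G(y)=c^T(y-x)+\lambda\,\delta(x,y).$$

We show that $\lambda>0$ and that $G\ge0$ on $Q$, with equality only on the segment $[x,x']$. This suffices, because a step beyond the 0–1 point $x'$ leaves $[0,1]^n$.

Fix $y\in Q$. For a block $B$, let $\varepsilon_B$ be the probability under $y$ that $B$ differs from $\sigma$. For the clock bits, write

$$\varepsilon_k=\varepsilon_{b_k},\qquad\theta=\varepsilon_i,\qquad E_k=\sum_{j\ge k,\ j\ne i}\varepsilon_j,\qquad E=E_1.$$

Call a block *light* if it is not one of the registers $b_k$. Let $\mathcal D$ be the set of light blocks on which $\sigma$ and $\sigma'$ differ, and let $\nu=|\mathcal D|\le n$. Then

$$\delta(x,y)=\sum_kM^k\varepsilon_k+\sum_{B\text{ light}}\varepsilon_B+\sum_{a=0}^3s_a,\qquad\delta(x,x')=M^i+\nu.$$

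The cost is $c^Ty=1-\varepsilon_g+\sum_kM^kf_k(y)$, where

$$f_k(y)=\sum_{j\ge k}2^j\,\Pr\nolimits_{(k,j)}[u_k=u_j=1]\in[0,H],$$

and $\Pr_{(k,j)}$ is the distribution of table $(k,j)$.

*(i) The slope.* At an integer solution, $f_k=u_k\sum_{j\ge k}2^ju_j$. The tick leaves $u_j$ unchanged for $j>i$ and lowers $t$ by at least 2. Hence

$$\begin{aligned}
&f_k(x)=f_k(x')\le t-2&&(k>i),\\
&f_i(x)=t,\quad f_i(x')=0,\\
&f_k(x)=0,\quad f_k(x')\le t-2&&(k<i).
\end{aligned}\tag{6}$$

Together with (5), this gives

$$0\le t-\lambda=\frac{t\nu+\sum_{k<i}M^kf_k(x')}{M^i+\nu}\le\frac{Hn+2HM^{i-1}}{M^i}\le\frac12.$$

In particular, $3/2\le\lambda\le H$. Put $\mu_k=\max\{f_k(x),f_k(x')\}$. By (6), $\lambda-\mu_k\ge3/2$ for all $k\ne i$.

*(ii) The cost of $y$.* Table $(k,j)$ contains only clock bits of index at least $k$. By the union bound, it gives probability

- at least $1-E_k$ to its tuple in $\sigma$, if $k>i$;
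- at least $1-\theta-E_k$ to its tuple in $\sigma$, if $k=i$;
- at least $\theta-E_k$ to its tuple in $\sigma'$, if $k<i$.

All costs are nonnegative. Using (6), we obtain in each case

$$f_k(y)\ge(1-\theta)f_k(x)+\theta f_k(x')-\mu_kE_k.$$

Multiplying by $M^k$ and summing gives

$$c^T(y-x)\ge\theta\,c^T(x'-x)-\varepsilon_g-\sum_{k\ne i}\varepsilon_k\sum_{l\le k}M^l\mu_l.\tag{7}$$

*(iii) The distance to $y$.* We claim that $\varepsilon_B\ge\theta-E$ for every $B\in\mathcal D$.

Suppose that $B$ is a cell. In a table (T2) containing it, the bits $b_1,b_2,b_3$ take their values in $\sigma'$ with probability at least $\theta-E$. On that event, condition (a) makes the cell blank exactly when it is blank in $\sigma'$, so the cell differs from $\sigma$.

Suppose that $B$ is a table. It contains a register $v$ that is either $b_i$ or a changed cell, and $\varepsilon_B\ge\varepsilon_v$. This proves the claim.

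Consequently,

$$R=\sum_{B\in\mathcal D}(\varepsilon_B-\theta+E)+\sum_{B\text{ light},\ B\notin\mathcal D}\varepsilon_B+\sum_{a=0}^3s_a$$

is a sum of nonnegative terms, one of which is $\varepsilon_g$. We have the identity

$$\delta(x,y)=\theta\,\delta(x,x')+\sum_{k\ne i}(M^k-\nu)\varepsilon_k+R.\tag{8}$$

*(iv) Nonnegativity.* Add $\lambda$ times (8) to (7). The terms $\theta c^T(x'-x)$ and $\lambda\theta\delta(x,x')$ cancel, leaving

$$G(y)\ge(\lambda-1)R+\sum_{k\ne i}\varepsilon_k\Big[(\lambda-\mu_k)M^k-\lambda\nu-\sum_{l<k}M^l\mu_l\Big].$$

The two subtracted terms total at most $Hn+2HM^{k-1}\le M^k/2$. Therefore

$$G(y)\ge\frac R2+\sum_{k\ne i}M^k\varepsilon_k\ge0.$$

*(v) Equality.* Suppose that $G(y)=0$. Then $E=R=0$, so all $s_a$ vanish. Every block outside $\mathcal D\cup\{b_i\}$ is concentrated on $\sigma$. Every block in $\mathcal D$ gives $\sigma$ probability exactly $1-\theta$.

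Consider a changed cell at position $q$. In table $q$ of (T2), the three clock bits take their values in $\sigma'$ with probability $\theta$. On that event, the cell also takes its value in $\sigma'$. For an erased cell this follows from (a). For a written cell it follows from (b), because the other tape is concentrated on $\sigma$. Thus every changed register has its old value with probability $1-\theta$ and its new value with probability $\theta$.

In a table of $\mathcal D$, the tuple of $\sigma$ uses up the entire probability of the old value of each changed register. Any other tuple of positive probability must therefore be the tuple of $\sigma'$. Hence $y=(1-\theta)x+\theta x'$. □

**Proposition 7** *At $\bar x$, MNA has a unique optimal solution, and it is augmenting. If $\Phi^{F_K}(Y)_1=\mathsf{acc}$, this direction is integral and leads to cost 0. Otherwise it is fractional, and $s_0$ is one of its entering variables.*

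**Proof.** Let $y\in Q$, and put $\alpha=y_{g,1}$ and $\beta=y_{g,2}$. Since $c^T\bar x=1$ and $c^Ty\ge y_{g,0}$, we have $c^T(\bar x-y)\le\alpha+\beta$.

The register $g$, the table (T3) and the variable $s_0$ each contribute at least $\alpha+\beta$ to $\delta(\bar x,y)$. By (4), the variables $s_1,s_2,s_3$ contribute $3\beta/2$. Hence

$$\delta(\bar x,y)\ge3\alpha+\tfrac92\beta.\tag{9}$$

If equality holds in (9), all blocks other than $g$ and (T3) are unchanged, and $y$ is determined by $\alpha$ and $\beta$.

Suppose that $Y^0_1=\mathsf{acc}$ at $\bar x$. Setting $g=1$ gives an integer solution of cost 0 at distance 3, so with slope $1/3$. By (9), no slope is larger, and slope $1/3$ requires $\beta=0$ and equality in (9). This direction is therefore the unique optimum.

Suppose now that $Y^0_1\ne\mathsf{acc}$ at $\bar x$. Table (T3) forces this cell to change with probability at least $\alpha$. The cell and the three tables (T2) that contain it contribute at least $4\alpha$ more, so

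$$\delta(\bar x,y)\ge7\alpha+\tfrac92\beta.$$

Setting $g=2$ gives a point of $Q$ of cost 0 at distance $9/2$, so with slope $2/9$. No slope is larger, and slope $2/9$ requires $\alpha=0$ and equality in (9). The longest step along this direction ends at $\beta=1$, where $s_0=1$ and $s_1=s_2=s_3=1/2$. □

## 4 Complexity results

**Theorem 8** *For every sufficiently large $n$, there are an instance of SPP with at most $n$ columns, an initial solution and a fixed normalization whose run makes $2^{\Omega(\sqrt n)}$ augmentations and ends at an optimum, regardless of tie-breaking. The worst-case length of a run is thus $2^{n^{1/2+o(1)}}$.*

**Proof.** Take $\Sigma=\{\mathsf{acc}\}$ and $S=3$. The instance has $O(K^2)$ columns. By Lemma 5 and Propositions 6 and 7, its run makes $F_{K+2}$ augmentations and reaches cost 0. The matching upper bound is Theorem 4. □

The same lower bound on the length holds for a weighted 1-norm, that is, with $w^-=w^+$. The mass leaving a block equals the mass entering it, so $\delta(x,y)$ doubles, apart from the terms $s_a$. After halving $\delta$, the proof of Proposition 6 applies with $s_a/2$ in place of $s_a$ in $R$.

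We use the exponential time hypothesis (ETH) through the following consequence, due to Impagliazzo et al. [14]: satisfiability of 3-CNF formulas with $L$ clauses cannot be decided in time $2^{o(L)}$. Below, $\ell$ is the encoding length of an instance of TEST.

**Theorem 9**

*(i) TEST is PSPACE-complete. It remains PSPACE-hard when $w^-=0$, the target is the optimal value of both SPP and its relaxation, and MNA has a unique optimal solution at every nonoptimal point of the run.*

*(ii) TEST can be solved in time $n^{(3+o(1))\sqrt n}\,\ell^{O(1)}$.*

*(iii) Under ETH, TEST cannot be solved in time $2^{o(\sqrt n)}\,\ell^{O(1)}$, even with the restrictions in (i).*

**Proof.** Following the run takes polynomial time per augmentation, and only the current solution needs to be stored. This proves membership in PSPACE and, with Theorem 4, part (ii).

Consider a fixed deterministic one-tape Turing machine that decides a language and, on the given input, stays within $S\ge3$ cells. We may assume that it halts on the first cell after writing a fixed symbol there, and that a halted configuration never changes.

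Encode each cell by its symbol, together with the state if the head is on that cell. One move of the machine is then a map $\Phi$ of the form in Section 3, where $\Sigma$ and $\varphi$ depend only on the machine. Let $\mathsf{acc}$ encode the first cell of an accepting halted configuration, and let $Y$ be the initial configuration. Choose $K\ge3$ so that $F_K$ is at least the running time.

By Lemma 5 and Propositions 6 and 7, the run reaches cost 0 if the machine accepts, and stops at cost 1 otherwise. With target $z=0$, all the restrictions in (i) hold.

For a language in PSPACE, $S$ is polynomial in the input length and the running time is at most $|\Sigma|^S$. Thus $K=O(S)$ suffices, and the reduction takes polynomial time. This proves (i).

A 3-CNF formula with $L$ clauses has at most $3L$ variables. A one-tape machine can try all assignments in space $O(L\log L)$ and time $2^{O(L)}$. We can then take $K=O(L)$, which gives $n=O(L^2)$ and $\ell=L^{O(1)}$. An algorithm as in (iii) would decide satisfiability in time $2^{o(L)}$. □

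The complete method, Algorithm 1 of [1], has two further features. It first pivots on improving *compatible* columns, namely those in $\mathcal Z$ that are sums of columns of the current solution. Also, under the nonexhaustive branching rule of [1, Section 4.1], the entering variables of a fractional direction are set to zero until the next augmentation.

**Corollary 10** *For fixed weights written in binary, it is PSPACE-hard to decide whether ISUD, with compatible pivots and this branching rule, returns an optimal solution.*

**Proof.** In our instances, two distinct integer solutions differ in a register, and hence also in a table containing it. Every move between them therefore has at least two entering columns. A compatible column would give a move with only one, so no column is ever compatible.

The algorithm thus follows the run to $\bar x$. In the accepting case, it then reaches cost 0. Otherwise, by Proposition 7, branching sets $s_0=0$. This forces $y_{g,0}=1$, so no augmenting direction remains, and the algorithm returns cost 1. □

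Finally, Theorem 4 shows that Lemma 9 of [1] does not extend from single directions to arbitrary sequences.

**Proposition 11** *There are instances of SPP with an augmenting sequence of $2^{\Omega(n)}$ integer solutions, consecutive ones being adjacent in $Q$, that ends at an optimum. For large $n$, this sequence is not the run of any fixed normalization.*

**Proof.** Keep only the clock bits and the tables $(k,k)$, now with costs $2^ku_k$. There are at most $10K$ columns, and the cost of a solution is $t$. The $F_{K+2}-1$ ticks decrease it strictly to 0. Fixing every register except $b_i$ defines a face of $Q$. This face is a segment, because the distribution of $b_i$ then determines every table. Each tick therefore follows an edge. The last assertion follows from Theorem 4. □

## 5 Conclusions

Fixed weights that lead ISUD to an optimum exist [1], but recognizing them is PSPACE-hard, even when the optimal value is known. Keeping the weights fixed also limits the length of a run, whose worst case lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. We have not closed the logarithmic gap in the exponent.

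Our lower bounds use numbers of exponential magnitude and polynomial encoding length, and some such growth is necessary. If the weights are integers at most $W$, then (1) with $b=N$ shows that each step removes at least a fraction $1/(nW)$ of the remaining cost gap of the run. TEST is therefore polynomial for polynomially bounded integer weights, including the MIMA, MMA and NORM weights of [1].

Theorem 4 does not cover weights that vary with the current solution. Nor does it cover compatible pivots or nonexhaustive branching steps when these fail to maximize the slope. We also do not know whether superpolynomial runs occur when the relaxation $Q$ is itself an integral polytope.
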